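\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[KdV--Burgers with boundary memory: a short proof]
{Energy decay for the Korteweg--de Vries--Burgers equation with a small infinite boundary memory: A proof with one multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the energy decay estimates of Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem for the Korteweg--de Vries--Burgers equation with an infinite memory in the boundary feedback. We keep their conditions on the coefficients and on the kernel, which is decreasing, convex and suitably small. When the viscosity vanishes, we also keep their bound on the drift and the initial data. A single weighted energy inequality yields the well-posedness and then both decay estimates, with or without viscosity. When the viscosity is positive, the initial data may have any size. The argument also applies to the Kuramoto--Sivashinsky equation, under the conditions that the same authors put on its coefficients and kernel.
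\end{abstract}

\maketitle

\noindent{\it Keywords.} Korteweg--de Vries--Burgers equation, boundary memory, energy decay, multiplier method.

\noindent{\it AMS Classification.} 35B40, 35Q53, 93D15.

\section{Introduction}\label{sec1}

The Korteweg--de Vries--Burgers (KdVB) equation is a basic model for nonlinear waves that are both dispersed and damped. Its stabilization by a memory term acting inside the domain was studied in \cite{CG}. Later, Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem \cite{CGSV} placed the memory in the boundary feedback. With $I=(0,1)$ and $\R_+=[0,\infty)$, their system is
\begin{equation}\label{kdvb}
\left\{
\begin{array}{ll}
\partial_t y-\omega_0\partial_x^2y+\omega_1\partial_x^3y+\omega_2\partial_xy+\omega_3y\partial_xy=0, & x\in I,\ t>0,\\[1mm]
y(0,t)=y(1,t)=0, & t\in\R_+,\\[1mm]
\partial_xy(1,t)=\omega_4\partial_xy(0,t)+\displaystyle\int_0^\infty\alpha(s)\,\partial_xy(0,t-s)\,ds, & t\in\R_+,\\[2mm]
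y(x,0)=y_0(x),\quad \partial_xy(0,-t)=y_1(t), & x\in I,\ t\in\R_+.
\end{array}
\right.
\end{equation}
All quantities are real. We work under the following hypothesis ${\bf(H)}$.
\begin{itemize}
\item There is a continuous non-increasing function $\xi:\R_+\to(0,\infty)$ such that
\begin{equation}\label{kernel}
\alpha\in C^2(\R_+),\quad \alpha'<0,\quad \lim_{s\to\infty}\alpha(s)=0,\quad \alpha''\ge-\xi\alpha'.
\end{equation}
\item We have $\omega_0\ge0$, $\omega_1>0$, $|\omega_4|<1$ and
\begin{equation}\label{small}
\alpha_0:=\int_0^\infty\frac{-\alpha'(s)}{\xi(s)}\,ds<\frac{\omega_1(1-\omega_4^2)}{\omega_1^2(1-\omega_4^2)+(1+\omega_1\omega_4)^2}.
\end{equation}
\end{itemize}

\begin{remark}
The hypothesis of \cite{CGSV} contains three more requirements: $\alpha''\le-\xi_0\alpha'$ for a constant $\xi_0$, $\xi\in C^1(\R_+)$, and $\int_0^\infty\xi=\infty$. We do not need them to prove the estimates. The role of the last one is to make the factor $e^{-c\int_0^t\xi}$ in these estimates tend to zero.
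\end{remark}

The main result of \cite{CGSV} is its Theorem 4.1 (we use the numbering of the arXiv version). It concerns small data if $\omega_3\ne0$, and it requires a further bound on $\omega_2$ and the data if $\omega_0=0$. It gives exponential decay of the energy when $\xi$ is constant, and otherwise an estimate in terms of $\xi$ and the initial history. The only proof known to us is the original one. It treats four subcases, according to whether $\omega_0$ and $\xi'$ vanish, with three auxiliary functionals. It rests on a well-posedness theory that involves the adjoint of the generator and successive estimates for the homogeneous and the forced linear problems. A similar scheme is used for the Kawahara equation in \cite{CCJ}.

Our purpose is to obtain the whole result, Theorem \ref{main} below, from the single multiplier
\[
m(t)(1+\epsilon x)\,y(x,t).
\]
This shortens the argument in three ways. First, the weight $1+\epsilon x$ raises the coefficient of $\int_I(\partial_xy)^2dx$ in the dissipation from $2\omega_0$ to $2\omega_0+3\epsilon\omega_1$. One computation therefore gives the dissipativity, the trace estimate, the smoothing effect and the decay, whether or not $\omega_0=0$. Second, for $m(t)=e^{c\int_0^t\xi}$, all that remains of the history is an integral carrying the factor $\xi(t)-\xi(s)$. This factor is zero if $\xi$ is constant, and in general it is non-positive for $s\le t$. Both decay estimates are thus read from the same inequality \eqref{key}, with no further functional. Third, the adjoint is replaced by the fact that an injective square matrix is onto. We also dispense with the smallness condition \cite[(3.38)]{CGSV} on the data.

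The individual tools are known, and our contribution is the way they are combined. The multiplier $xy$ goes back to Kato's smoothing effect \cite{Ka} and, on an interval, to Rosier \cite{Ro}. The closest precedent for Lemma \ref{dissip} is the treatment of a boundary delay by Baudouin, Cr\'epeau and Valein \cite{BCV}. They add a small multiple of $\int xy^2dx$ to the energy and perturb a negative definite form in two boundary values. Cutting the history at $s=t$ is a device found in Guesmia and Messaoudi \cite{GM}; see also \cite{Gu}. The elementary bounds \eqref{cs}, \eqref{cubic} and \eqref{tail} appear in \cite{CGSV}, and the short-time contraction argument is the usual one for the KdV equation; see for instance \cite{PVZ}. All these steps are proved below. We quote only textbook results.

Section \ref{sec2} fixes the setting. Section \ref{sec3} contains the weighted inequality and the well-posedness, and Section \ref{sec4} the decay estimates. Section \ref{sec5} deals with the Kuramoto--Sivashinsky (KS) equation, and Section \ref{sec6} comments on the scope of the proof.

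\section{Preliminaries}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(I)$. Put $\beta=-\alpha'$. By \eqref{kernel}, $\beta$ is positive, integrable and of class $C^1$, and $\beta'\le-\xi\beta$. Let
\[
L_\beta=L^2(\R_+;\beta(s)\,ds),\qquad \cH=L^2(I)\times L_\beta .
\]
The space $L_\beta$ contains the constants. For $\epsilon\in[0,1]$ we use on $\cH$ the inner product
\[
\langle(y,\eta),(\tilde y,\tilde\eta)\rangle_\epsilon=\int_0^1(1+\epsilon x)\,y\tilde y\,dx+\int_0^\infty\beta\,\eta\tilde\eta\,ds ,
\]
with norm $\|\cdot\|_\epsilon$. The usual norm is $\|\cdot\|_\cH=\|\cdot\|_0$, and $\|\cdot\|_\cH^2\le\|\cdot\|_\epsilon^2\le2\|\cdot\|_\cH^2$. We also set
\[
D(\eta)=\int_0^\infty\xi\beta\,\eta^2\,ds .
\]
This quadratic form is continuous on $L_\beta$, because $0<\xi\le\xi(0)$.

As in \cite{CGSV}, system \eqref{kdvb} is understood in the history framework of Dafermos \cite{Da}. The variable $\eta(t,s)=\int_{t-s}^t\partial_xy(0,\tau)\,d\tau$ starts from $\eta_0(s)=\int_0^sy_1(\tau)\,d\tau$, and the memory term is written as $\int_0^\infty\beta\eta\,ds$. For $\Theta=(y,\eta)$ and $\Theta_0=(y_0,\eta_0)$, the problem is then
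\begin{equation}\label{abs}
\partial_t\Theta=\cA\Theta+(-\omega_3y\partial_xy,0),\qquad\Theta(0)=\Theta_0,
\end{equation}
where
\[
\cA\Theta=\big(\omega_0\partial_x^2y-\omega_1\partial_x^3y-\omega_2\partial_xy,\ \partial_xy(0)-\partial_s\eta\big).
\]
The domain $\cD(\cA)$ consists of the pairs such that
\[
y\in H^3(I)\cap H_0^1(I),\quad\eta,\partial_s\eta\in L_\beta,\quad\eta(0)=0,\quad\partial_xy(1)=\omega_4\partial_xy(0)+\int_0^\infty\beta\eta\,ds .
\]
The energy is $E(t)=\frac12\|\Theta(t)\|_\cH^2$. For $T>0$, let
\begin{gather*}
\cM_T=C([0,T];L^2(I))\cap L^2(0,T;H_0^1(I)),\\
\|y\|_{\cM_T}=\max_{[0,T]}\|y\|+\Big(\int_0^T\|\partial_xy\|^2dt\Big)^{1/2}.
\end{gather*}

We use two facts about semigroups. A dissipative operator $\cA$ on a Hilbert space for which $\mathrm{Id}-\cA$ is onto is densely defined and generates a $C_0$-semigroup of contractions \cite[Chapter 1, Theorems 4.3 and 4.6]{Pa}. For an initial value in $\cD(\cA)$ and a source of class $C^1$ in time, Duhamel's formula gives a classical solution \cite[Chapter 4, Corollary 2.5]{Pa}.

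\section{Well-posedness of the problem}\label{sec3}

\subsection{The linearized system}

\begin{lemma}\label{dissip}
Under ${\bf(H)}$, there is $\kappa\in(0,1)$ with the following property. For $\epsilon\in[0,\kappa]$, $\Theta=(y,\eta)\in\cD(\cA)$ and $u=\partial_xy(0)$, we have
\begin{equation}\label{static}
2\langle\cA\Theta,\Theta\rangle_\epsilon\le-Q_\epsilon,
\end{equation}
where
\[
Q_\epsilon=(2\omega_0+3\epsilon\omega_1)\|\partial_xy\|^2-\epsilon\omega_2\|y\|^2+\kappa u^2+\kappa D(\eta).
\]
Moreover, $\cA$ generates a $C_0$-semigroup of contractions on $\cH$.
\end{lemma}

\begin{proof}
Let $p=1+\epsilon x$ and $z=\int_0^\infty\beta\eta\,ds$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
z^2\le\alpha_0D(\eta).
\end{equation}
Since $y(0)=y(1)=0$ and $\partial_xy(1)=\omega_4u+z$, integration by parts gives
\begin{gather*}
2\langle py,\partial_x^2y\rangle=-2\int_0^1p\,(\partial_xy)^2dx\le-2\|\partial_xy\|^2,\qquad
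-2\langle py,\partial_xy\rangle=\epsilon\|y\|^2,\\
-2\langle py,\partial_x^3y\rangle=-3\epsilon\|\partial_xy\|^2+(1+\epsilon)(\omega_4u+z)^2-u^2 .
\end{gather*}
Likewise $-2\int_0^S\beta\eta\,\partial_s\eta\,ds=-\beta(S)\eta^2(S)+\int_0^S\beta'\eta^2ds\le-\int_0^S\xi\beta\eta^2ds$. Letting $S\to\infty$, we get
\begin{equation}\label{mem}
2\int_0^\infty\beta\eta\,(u-\partial_s\eta)\,ds\le2uz-D(\eta).
\end{equation}
We add these contributions and use \eqref{cs}. For any $\kappa\in(0,1)$,
\[
2\langle\cA\Theta,\Theta\rangle_\epsilon+Q_\epsilon\le\omega_1(1+\epsilon)(\omega_4u+z)^2-(\omega_1-\kappa)u^2+2uz-\frac{1-\kappa}{\alpha_0}z^2 .
\]
At $\epsilon=\kappa=0$, the right side is the quadratic form
\[
-\omega_1(1-\omega_4^2)u^2+2(1+\omega_1\omega_4)uz-(\alpha_0^{-1}-\omega_1)z^2 .
\]
It is negative definite, since $\omega_1(1-\omega_4^2)>0$ and \eqref{small} can be rewritten as
\[
(1+\omega_1\omega_4)^2<\omega_1(1-\omega_4^2)(\alpha_0^{-1}-\omega_1).
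\]
By continuity, the form stays negative definite for $0\le\epsilon\le\kappa$ if $\kappa$ is small. This proves \eqref{static}. Taking $\epsilon=0$, we see that $\cA$ is dissipative.

It remains to solve $\Theta-\cA\Theta=(f,g)$ for $(f,g)\in\cH$. The second equation, with $\eta(0)=0$, is solved by
\[
\eta(s)=\int_0^se^{r-s}\big(u+g(r)\big)\,dr,\qquad u=\partial_xy(0).
\]
As $\beta$ decreases, $\sqrt\beta\,|\eta|$ is at most the convolution of $e^{-s}\in L^1(\R_+)$ with $\sqrt\beta\,|u+g|\in L^2(\R_+)$. Thus $\eta$ and $\partial_s\eta=u+g-\eta$ lie in $L_\beta$. The first equation is a linear ordinary differential equation of order three. Its solutions lie in $H^3(I)$ and are parametrized by their three Cauchy data at $x=0$. The three boundary conditions form a square linear system for these data, whose homogeneous version corresponds to $(f,g)=0$. By dissipativity, that version has only the zero solution. Hence the system is solvable and $\mathrm{Id}-\cA$ is onto.
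\end{proof}

\subsection{The linear system with a source}

For $\Theta_0\in\cH$ and $\sigma\in L^1(0,T;L^2(I))$, let
\begin{equation}\label{duh}
\Theta(t)=(y(t),\eta(t))=e^{t\cA}\Theta_0+\int_0^te^{(t-\tau)\cA}(\sigma(\tau),0)\,d\tau ,
\end{equation}
and put $N=\|\Theta_0\|_\cH+\int_0^T\|\sigma\|\,dt$.

\begin{lemma}\label{linear}
Under ${\bf(H)}$, we have $y\in\cM_T$, the trace $u=\partial_xy(0,\cdot)$ is defined in $L^2(0,T)$ by continuous extension from classical solutions, and
\begin{equation}\label{smooth}
\|y\|_{\cM_T}+\|u\|_{L^2(0,T)}\le K_TN,
\end{equation}
where $K_T$ is independent of $(\Theta_0,\sigma)$ and non-decreasing in $T$. For every $t\in[0,T]$,
\begin{equation}\label{char}
\eta(t,s)=\eta_0(s-t)+\int_0^tu(\tau)\,d\tau\quad\text{for a.e. }s>t .
\end{equation}
If, in addition, $\epsilon\in[0,\kappa]$ and $m\in C^1([0,T])$ is positive with $m(0)=1$, then
\begin{equation}\label{mult}
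m(t)\|\Theta(t)\|_\epsilon^2\le\|\Theta_0\|_\epsilon^2+\int_0^t\Big(m'\|\Theta\|_\epsilon^2-mQ_\epsilon+2m\langle(1+\epsilon x)y,\sigma\rangle\Big)d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\Theta_0\in\cD(\cA)$ and $\sigma\in C^1([0,T];L^2(I))$, so that $\Theta$ is a classical solution. We obtain \eqref{mult} by differentiating $m\|\Theta\|_\epsilon^2$ and using \eqref{static}. We obtain \eqref{char} by integrating $\partial_t\eta+\partial_s\eta=u$ along the lines on which $s-t$ is constant. By \eqref{duh}, $\|\Theta(t)\|_\cH\le N$. Hence \eqref{mult}, with $m=1$ and $\epsilon=\kappa$, gives
\[
\kappa\int_0^T\big(3\omega_1\|\partial_xy\|^2+u^2\big)dt\le(6+|\omega_2|T)N^2,
\]
and \eqref{smooth} follows.

Such data are dense in $\cH\times L^1(0,T;L^2(I))$. The linear map $(\Theta_0,\sigma)\mapsto(\Theta,y,u)$ therefore extends continuously to this space, with values in $C([0,T];\cH)\times\cM_T\times L^2(0,T)$. Every term of \eqref{char} and \eqref{mult} passes to the limit in these norms.
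\end{proof}

\subsection{The nonlinear system}

By a global solution of \eqref{abs} we mean a function $\Theta=(y,\eta)\in C(\R_+;\cH)$ such that $y\in\cM_T$ for all $T$ and \eqref{duh} holds with $\sigma=-\omega_3y\partial_xy$. These are the solutions considered in \cite{CGSV}. The definition makes sense: since $\|v\|_{L^\infty(I)}^2\le\|v\|\,\|\partial_xv\|$ on $H_0^1(I)$, H\"older's inequality gives, for $v,w\in\cM_T$,
\begin{equation}\label{bil}
\int_0^T\|v\partial_xw\|\,dt\le\int_0^T\|v\|^{1/2}\|\partial_xv\|^{1/2}\|\partial_xw\|\,dt\le T^{1/4}\|v\|_{\cM_T}\|w\|_{\cM_T}.
\end{equation}

\begin{theorem}\label{wp}
Under ${\bf(H)}$, problem \eqref{abs} has exactly one global solution for each $\Theta_0\in\cH$. It satisfies
\begin{equation}\label{apriori}
\|\Theta(t)\|_\cH^2+\kappa\int_0^tu^2\,d\tau\le\|\Theta_0\|_\cH^2,\qquad t\in\R_+ .
\end{equation}
Moreover, if $\|\Theta_0\|_\cH\le r$, then $\|y\|_{\cM_T}\le C(r,T)\|\Theta_0\|_\cH$.
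\end{theorem}

\begin{proof}
For $\sigma=-\omega_3y\partial_xy$ and $y\in H_0^1(I)$, we have
\begin{equation}\label{nonlin}
2\langle(1+\epsilon x)y,\sigma\rangle=\frac23\epsilon\omega_3\int_0^1y^3dx .
\end{equation}
So \eqref{mult}, with $m=1$ and $\epsilon=0$, gives \eqref{apriori} as long as a solution exists.

Take any $R\ge2K_1\|\Theta_0\|_\cH$, and then $T\in(0,1]$ with $4K_1|\omega_3|RT^{1/4}\le1$. For $v\in\cM_T$, let $\Gamma v$ be the first component of \eqref{duh} with $\sigma=-\omega_3v\partial_xv$. By \eqref{smooth} and \eqref{bil}, on the closed ball of radius $R$ in $\cM_T$ we have
\[
\|\Gamma v\|_{\cM_T}\le\frac R2+\frac R4,\qquad\|\Gamma v-\Gamma w\|_{\cM_T}\le\frac12\|v-w\|_{\cM_T}.
\]
Thus $\Gamma$ has exactly one fixed point in the ball. By \eqref{apriori}, the construction can be repeated indefinitely with the same $R$ and $T$. This gives a global solution, and the choice $R=2K_1\|\Theta_0\|_\cH$ gives the last assertion. Since $R$ may also be taken arbitrarily large, two solutions that agree at some time agree a little longer. By continuity, they agree on $\R_+$.
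\end{proof}

\section{Asymptotic behavior of the KdVB system}\label{sec4}

Let $c_0$ and $\gamma$ be the constants in the inequalities $\|v\|^2\le c_0\|\partial_xv\|^2$ on $H_0^1(I)$ and $\|v\|_{L^\infty(I)}^2\le\gamma(\|v\|^2+\|\partial_xv\|^2)$ on $H^1(I)$. Given $\Theta_0\in\cH$, set
\[
b=c_0|\omega_2|+\frac23|\omega_3|\gamma(1+c_0)\|\Theta_0\|_\cH .
\]
The additional condition \cite[(4.1)]{CGSV} then reads
\begin{equation}\label{extra}
\omega_0>0\qquad\text{or}\qquad\big[\,\omega_0=0\ \text{ and }\ b<3\omega_1\,\big].
\end{equation}

\begin{theorem}\label{main}
Let ${\bf(H)}$ hold, let $\Theta_0\in\cH$, and suppose that \eqref{extra} is satisfied. Then there are constants $c,\tilde c>0$ such that the energy of the solution of \eqref{abs} obeys the following bounds for all $t\in\R_+$.
\begin{itemize}
\item[(i)] If $\xi$ is constant, then
\begin{equation}\label{decay1}
E(t)\le\tilde c\,e^{-ct}.
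\end{equation}
\item[(ii)] For general $\xi$,
\begin{equation}\label{decay2}
E(t)\le\tilde c\,e^{-c\int_0^t\xi}\left(1+\int_0^t\xi(\tau)\,e^{c\int_0^\tau\xi}\int_\tau^\infty\beta(s)h(\tau,s)\,ds\,d\tau\right),
\end{equation}
where $h(\tau,s)=\tau+\eta_0^2(s-\tau)$, that is, $h(\tau,s)=\tau+\big|\int_0^{s-\tau}y_1(r)\,dr\big|^2$.
\end{itemize}
\end{theorem}

\begin{remark}
This is \cite[Theorem 4.1]{CGSV} without the smallness condition (3.38) of that paper. The proof gives $\tilde c=\max\{1,2E(0)\}$. The rate $c$ is independent of $\Theta_0$ if $\omega_0>0$, and depends on it only through $b$ if $\omega_0=0$.
\end{remark}

\begin{proof}
By \eqref{apriori},
\begin{equation}\label{cubic}
\Big|\int_0^1y^3dx\Big|\le\|y\|_{L^\infty(I)}^2\|y\|\le\gamma(1+c_0)\|\Theta_0\|_\cH\|\partial_xy\|^2 .
\end{equation}
In view of \eqref{nonlin} and Poincar\'e's inequality, it follows that
\[
-Q_\epsilon+2\langle(1+\epsilon x)y,\sigma\rangle\le-\delta\|\partial_xy\|^2-\kappa D(\eta),\qquad\delta:=2\omega_0+\epsilon(3\omega_1-b).
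\]
Take $\epsilon=0$ if $\omega_0>0$ and $\epsilon=\kappa$ otherwise. Then $\delta>0$ by \eqref{extra}. We apply \eqref{mult} with
\[
m(t)=e^{c\int_0^t\xi},\qquad c=\min\Big\{\kappa,\frac{\delta}{2c_0\xi(0)}\Big\}.
\]
Here $m'=c\xi m$. The terms in $y$ have a non-positive sum, because
\[
c\,\xi(\tau)\int_0^1(1+\epsilon x)y^2dx\le2c\,c_0\xi(0)\|\partial_xy\|^2\le\delta\|\partial_xy\|^2 .
\]
Since $\kappa D(\eta)\ge cD(\eta)$, we are left with
\begin{equation}\label{key}
m(t)E(t)\le2E(0)+\frac c2\int_0^tm(\tau)\int_0^\infty\big(\xi(\tau)-\xi(s)\big)\beta(s)\,\eta^2(\tau,s)\,ds\,d\tau .
\end{equation}

If $\xi$ is constant, the integral vanishes, and this is \eqref{decay1} with the rate $c\,\xi(0)$. In general, the factor $\xi(\tau)-\xi(s)$ is non-positive for $s\le\tau$. For $s>\tau$ it is at most $\xi(\tau)$. In that range \eqref{char}, the Cauchy--Schwarz inequality, \eqref{apriori} and $c\le\kappa<1$ give
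\begin{equation}\label{tail}
\frac c2\,\eta^2(\tau,s)\le\eta_0^2(s-\tau)+\kappa\tau\int_0^\tau u^2(r)\,dr\le\max\{1,2E(0)\}\,h(\tau,s).
\end{equation}
Inserting this in \eqref{key}, we obtain \eqref{decay2}.
\end{proof}

\section{Application to the KS equation}\label{sec5}

The second system studied in \cite{CGSV} is
\begin{equation}\label{ks}
\left\{
\begin{array}{l}
\partial_ty+\nu_0\partial_x^4y+\nu_1y\partial_xy+\nu_2\partial_x^2y=0,\\[1mm]
y(0,t)=y(1,t)=\partial_x^2y(1,t)=0,\\[1mm]
\partial_x^2y(0,t)=\nu_3\partial_xy(0,t)+\displaystyle\int_0^\infty\alpha(s)\,\partial_xy(0,t-s)\,ds,
\end{array}
\right.
\end{equation}
with initial data as in \eqref{kdvb}. It has the form \eqref{abs}, with $\nu_1$ in place of $\omega_3$ and with
\[
\mathcal K\Theta=\big(-\nu_0\partial_x^4y-\nu_2\partial_x^2y,\ u-\partial_s\eta\big)
\]
in place of $\cA$. As before, $u=\partial_xy(0)$ and $z=\int_0^\infty\beta\eta\,ds$. The domain of $\mathcal K$ is given by the same conditions on $\eta$, together with $y\in H^4(I)\cap H_0^1(I)$, $\partial_x^2y(1)=0$ and $\partial_x^2y(0)=\nu_3u+z$. The next statement recovers \cite[Theorem 5.4]{CGSV}, for data of any size.

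\begin{theorem}
Let \eqref{kernel} hold with $\xi$ positive, continuous and non-increasing. Suppose that $\nu_0,\nu_3>0$, that $0<\nu_2<\pi^2\nu_0$, and that either $\nu_0=1$ or $\alpha_0(1-\nu_0)^2<2\nu_0\nu_3$. Then \eqref{ks} has exactly one global solution for each $\Theta_0\in\cH$, and conclusions {\rm(i)} and {\rm(ii)} of Theorem \ref{main} hold for it.
\end{theorem}

\begin{proof}
Integration by parts and \eqref{mem} give, on $\cD(\mathcal K)$,
\[
2\langle\mathcal K\Theta,\Theta\rangle_0\le-2\nu_0\|\partial_x^2y\|^2+2\nu_2\|\partial_xy\|^2-2\nu_0\nu_3u^2+2(1-\nu_0)uz-D(\eta).
\]
The sum of the last three terms is at most $-\kappa u^2-\kappa D(\eta)$ for a small $\kappa>0$. This is immediate if $\nu_0=1$. Otherwise it follows from \eqref{cs}, because the form $-2\nu_0\nu_3u^2+2(1-\nu_0)uz-z^2/\alpha_0$ is negative definite. Also, $\partial_xy$ has mean zero, so $\pi\|\partial_xy\|\le\|\partial_x^2y\|$ by Wirtinger's inequality. Therefore $\mathcal K$ satisfies \eqref{static} with $\epsilon=0$ and $\omega_0:=\pi^2\nu_0-\nu_2>0$.

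The operator $\mathrm{Id}-\mathcal K$ is onto by the argument of Lemma \ref{dissip}, now with four Cauchy data and four boundary conditions. Since $\omega_0>0$, the bound \eqref{smooth} follows from \eqref{mult} with $m=1$ and $\epsilon=0$. The rest of Sections \ref{sec3} and \ref{sec4} then uses only the semigroup, the equation for $\eta$ and \eqref{static} with $\epsilon=0$, so it applies without change.
\end{proof}

\section{Concluding discussion}\label{sec6}

Each of the two quantitative assumptions on \eqref{kdvb} enters the proof once. Condition \eqref{small} makes a quadratic form in the boundary values $(u,z)$ negative definite, and condition \eqref{extra} makes the coefficient $\delta$ positive. The rest is the inequality \eqref{mult}, used with $m=1$ for the existence of solutions and with $m=e^{c\int_0^t\xi}$ for their decay. We have not tried to optimize the rate $c$, and we make no claim about decay when $\omega_0=0$ and $b\ge3\omega_1$. For numerical illustrations of the estimates, see \cite[Section 6]{CGSV}.

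\end{document}
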